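# Exponential delay and nonoptimal limits in the Coleman–Li affine scaling methods for linear ℓ₁ problems

Claude

*Autonomous unpublished manuscript*

Coleman and Li minimize the ℓ₁ norm of a residual by combining a square-root scaling with a line search that crosses points of nondifferentiability. Their hybrid method converges globally and quadratically on nondegenerate problems. We study both of their algorithms in exact arithmetic, for all parameter values, starting from their least squares point. On nondegenerate problems with two variables and input length $L$, the algorithms can need $2^{\Omega(L)}$ iterations to halve the error. On degenerate problems with three variables, they can converge to a nonoptimal point, and do so from an open set of starts. Degeneracy can also reduce the quadratic rate to an arbitrarily slow linear one. The same conclusions hold for every method with this line search whose scaling is within a bounded factor of the square root and whose step fractions are bounded away from 0 and 1. The results for degenerate problems extend to all higher powers, including Dikin's scaling.

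*Key words:* Linear ℓ₁ estimation, affine scaling, degeneracy, iteration complexity, iteratively reweighted least squares.

## 1. Introduction

Given an $n\times m$ matrix $A$ of rank $n<m$ and a vector $b$, write $r(x)=b-A^{\mathrm T}x$. We consider the problem

$$\psi^*=\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)=\|r(x)\|_1. \tag{1}$$

Problem (1) can be rewritten as a linear program. Path-following methods then solve it in polynomial time, with a duality gap that ultimately decreases quadratically, whether or not it is degenerate [11].

Coleman and Li [3] work directly with $\psi$. Each of their iterations solves a weighted least squares problem, minimizes $\psi$ along the resulting direction, and stops just short of the minimizer. Their Algorithm 1 scales by $|r_i|^{1/2}$. Their Algorithm 2 corrects this scaling with multiplier estimates, so that it approaches Newton's method; see [5] for an extension to ℓₚ norms. Under primal and dual nondegeneracy they prove that both algorithms converge globally and that the second converges quadratically.

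Three questions are left open in [3]. Is the number of iterations polynomial, as the reported counts of about fifteen might suggest? Can nondegeneracy be dropped, as the experiments indicate? Would the scaling $|r_i|$ of Dikin [4] also give global convergence?

In this paper we show that the answer to each question is no. The first two answers hold for all parameter values, with the starting point used in [3], on problems with at most three variables and ten rows. They also hold for every bounded correction of the square-root scaling, however it is computed, provided that the step fractions stay away from 0 and 1. For the third question we show that every power other than the square root fails, from suitable starting points, on some nondegenerate problem.

The closest earlier results concern methods that never cross a constraint or that take unit steps. Dikin's method for linear programming converges without nondegeneracy for step fractions up to $2/3$ [9], and Mascarenhas [6] showed that it can fail for the fraction $0.999$. Megiddo and Shub [7] showed that its trajectories can follow exponentially long edge paths. In contrast, no fixed step fraction is safe for the methods of [3], and their exponential behaviour already occurs in the plane.

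With unit steps, Algorithm 1 becomes iteratively reweighted least squares (IRLS). Straszak and Vishnoi [8] give a start from which IRLS fails, and conjecture that such starts have measure zero. We do not address that conjecture, but we show that its analogue with the line search of [3] is false. Failures of a smoothed form of IRLS appear in [2].

Our construction uses two classical phenomena: the zigzag of steepest descent under exact line searches [1], and the convergence of a zigzag to a nonoptimal corner [6, 10]. We arrange a zigzag that survives bounded changes of the scaling. It also keeps a multiplier infeasible at every iteration, so that the Newton phase of Algorithm 2 never begins.

### 1.1. Notations and definitions

We write $g=\operatorname{sgn}(r)$. A dot denotes a derivative along the search direction $\dot x$, so $\dot r=-A^{\mathrm T}\dot x$. A superscript $+$ denotes a value after one iteration. The *length* of a rational problem is the number of bits in $(A,b)$.

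**Definition 1.** As in [3], a problem is *nondegenerate* if both of the following hold:

- at every $x$, the gradients of the zero residuals are linearly independent;
- every $\lambda$ with $A\lambda=0$ has at most $m-n$ components of modulus one.

### 1.2. The methods

Suppose that no residual vanishes at $x$. Given an exponent $p$ and positive numbers $\sigma_i$, set

$$D^2=\operatorname{diag}(|r_i|^p/\sigma_i),\qquad \dot x=(AD^{-2}A^{\mathrm T})^{-1}Ag .$$

Thus $p=1$ gives the square-root scaling and $p=2$ gives Dikin's. The direction $\dot x$ is the unique vector for which

$$\lambda^+=g+D^{-2}\dot r\quad\text{satisfies}\quad A\lambda^+=0. \tag{2}$$

A *breakpoint* is a number $\alpha>0$ such that a residual vanishes at $x+\alpha\dot x$. Let $\alpha_*$ be the breakpoint minimizing $\psi(x+\alpha\dot x)$; it is unique in all our examples. Let $\alpha_\sharp$ be the largest breakpoint below $\alpha_*$, or zero if there is none. For a step fraction $\hat\tau\in(0,1)$, the next iterate is

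$$x^+=x+\bigl(\alpha_\sharp+\hat\tau(\alpha_*-\alpha_\sharp)\bigr)\dot x. \tag{3}$$

**Algorithm 1** of [3] uses $p=1$, $\sigma_i=1$ and a constant $\hat\tau=\tau\in(0,1)$.

**Algorithm 2** of [3] has parameters $\tau,\gamma\in(0,1)$ and carries a vector $\lambda$, updated by (2). It uses $p=1$ and

$$\nu=\max\Bigl\{\max_i\frac{|r_i(g_i-\lambda_i)|}{\psi(x^0)},\ \|\lambda\|_\infty-1\Bigr\},\qquad \theta=\frac{\nu}{\gamma+\nu},$$

$$\sigma_i=|g_i-(1-\theta)\lambda_i|,\qquad \hat\tau=\max\{\tau,1-\theta\}. \tag{4}$$

Since $(1-\theta)|\lambda_i|\le(1-\theta)(1+\nu)=1-(1-\gamma)\theta$, we have, as in [3, Lemma 2],

$$(1-\gamma)\theta\le\sigma_i\le2. \tag{5}$$

The *standard start* is that of [3, Section 7]: $x^0$ minimizes $\|r(x)\|_2$, and Algorithm 2 takes $\lambda^0=\tau r(x^0)/\|r(x^0)\|_\infty$.

**Definition 2.** For an integer $K\ge2$, the class $\mathcal M(p,K)$ consists of all methods of the form (2), (3) that, at each iteration, use

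$$\sigma_i\in[1/K,K],\qquad \hat\tau\in[1/K,1-1/K].$$

These choices may be random and may depend in any way on the data and on earlier iterations.

Algorithm 1 belongs to $\mathcal M(1,K)$ for large $K$. Algorithm 2 needs separate treatment because $\theta$ is not bounded away from zero in advance.

## 2. A family of problems

Fix $p\ge1$ and integers $C\ge2$ and $N\ge1$. Fix also $Q\in[1/C,C]$ and rational numbers $\kappa\in[1/C,1/2]$ and $t^0\in(1/C,1-1/C)$. Put

$$\beta=C^{-j},\qquad M=\beta^{-2},\qquad \varepsilon=\frac{\beta^{2\lceil p\rceil+2}}{N},\qquad h=\frac{2\varepsilon^2}{3\kappa^2Q\beta^p}, \tag{6}$$

where $j$ is a sufficiently large integer depending only on $p$. We require $Q\beta^p$ to be rational.

Throughout Sections 2–5, $u=O(v)$ in an estimate means $|u|\le C^{j_0}v$, where $j_0$ depends only on $p$, and not on $j$ or $N$. The notation $u=\Theta(v)$ means that, in addition, $u>0$ and $v=O(u)$. Bounds on bit length have their usual meaning. From (6),

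$$\varepsilon\beta^{-p}\le\beta^{p+2}/N,\qquad h=O(\beta^3\varepsilon). \tag{7}$$

The variables are $x=(\xi,y,z)$. We use two geometries, each with a half-width $w$ and an interval $I$ for $y$:

- the *strip*, with $w=\frac12$ and $I=[\frac12,1]$, used only when $p=1$;
- the *wedge*, with $w=y$ and $I=(0,\frac12]$.

Define affine functions $\ell_i$ and weights $\omega_i$ as follows.

| $i$ | $\ell_i$ | $\omega_i$ |
|---|---|---|
| 1 | $w+z-\xi$ | $h$ |
| 2 | $w+z+\xi$ | $h$ |
| 3 | $(1-\beta)w-\xi$ | $h\beta$ |
| 4 | $(1-\beta)w+\xi$ | $h\beta$ |
| 5 | $\xi-w/2$ | $h\kappa$ |
| 6 | $y$ | $1$ |
| 7 | $2-y$ | $1-\varepsilon$ |
| 8 | $z$ | $hM$ |
| 9 | $1/(hM)-z$ | $h(M+2+\kappa/2)$ |

Each geometry also has a *planar* version, obtained by setting $z=0$ and deleting rows 8 and 9. For that version, ignore every condition and equation for $z$.

If $p=1$, the residuals are $r_i=\omega_i\ell_i$. If $p>1$, let $J$ be a common denominator of the weights, and use $J\omega_i$ copies of the residual $\ell_i$.

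**Definition 3.** The *position* of $x$ is the number $t$ defined by

$$|\xi|=w+z-t(\beta w+z).$$

The point $x$ is *trapped* if $y\in I$, $0<z\le\beta^2w$ and $t\in[1/C,1-1/C]$. Rows 1 and 2 are the *walls*. The *near wall* is row 1 if $\xi>0$ and row 2 if $\xi<0$; the other is the *far wall*.

Let $x^0$ be the trapped point with $\xi^0>0$, position $t^0$, $z^0=\beta^2w/2$ and

$$y^0=\frac{2(1-\varepsilon)^2}{1+(1-\varepsilon)^2}\ \text{ (strip)},\qquad y^0=\tfrac14\ \text{ (wedge)}.$$

One further residual makes $x^0$ the standard start. Let $F=-\sum r_i(x^0)\nabla r_i$, summed over the residuals defined so far, and append the single residual

$$\ell_{10}=B+c^{\mathrm T}(x-x^0),\qquad B=\frac{1+\|F\|_1/h}{\beta},\qquad c=F/B. \tag{8}$$

The gradient of $\|r\|_2^2$ now vanishes at $x^0$. Moreover, $B\ge1/\beta$ and $\|c\|_1\le\beta h$. The matrix $A$ has full rank, and no residual vanishes at a trapped point.

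Set $\omega_{10}=1$ if $p=1$. If $p>1$, set $\omega_{10}=1/J$, divide $\psi$ by $J$, and let $\sigma_i$ and $\lambda_i^+$ denote averages over the copies of row $i$. In both cases $\psi=\sum\omega_i|\ell_i|$, and (2) becomes

$$\sum_i\omega_i\lambda_i^+\nabla\ell_i=0,\qquad \lambda_i^+=\operatorname{sgn}(\ell_i)+\sigma_i\frac{\dot\ell_i}{|\ell_i|^p}. \tag{9}$$

**Remark.** The roles of the rows are as follows. The gain from decreasing $y$ carries the line search past row 5, but not past the far wall. Rows 3 and 4 supply a breakpoint just before that wall, so the iterate lands close to it. The iterates therefore bounce between the walls while $y$ barely changes. The multiplier of the near wall exceeds one, and this drives $z$ down although increasing $z$ would reduce $\psi$.

## 3. The zigzag

Define $\eta$, and a weighted mean $\bar\sigma$ of $\sigma_6$ and $\sigma_7$, by

$$\eta=\Bigl(\frac wy\Bigr)^p+\Bigl(\frac w{2-y}\Bigr)^p,\qquad \eta\bar\sigma=\sigma_6\Bigl(\frac wy\Bigr)^p+\sigma_7\Bigl(\frac w{2-y}\Bigr)^p.$$

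In both geometries, $1\le\eta\le4/3$ for $y\in I$.

The substitution $\xi\mapsto-\xi$ exchanges rows 1 and 2, and also rows 3 and 4. Up to sign, it replaces $\ell_5$ by $\xi+w/2$, and it preserves the bounds on $B$ and $c$. In the next two proofs we may therefore assume $\xi>0$, provided that we allow $\ell_5=\xi\pm w/2$.

**Lemma 1.** *Let $x$ be trapped, with position $t$, and let all $\sigma_i$ lie in $[1/C,C]$. Then*

$$\dot\xi=-\operatorname{sgn}(\xi)\frac{\kappa(t\beta w)^p}{\sigma_{\rm near}}(1+O(\beta)),$$

$$\dot y=-\frac{\varepsilon w^p}{\eta\bar\sigma}(1+O(\beta)),\qquad \dot z=-\frac{\kappa z^p}{2M\sigma_8}(1+O(\beta)). \tag{10}$$

*Moreover, $\lambda^+_{\rm near}=1+\kappa+O(\beta)$, while $\lambda^+_{\rm far}$, $\lambda_6^+$ and $\lambda_7^+$ all equal $1+O(\beta)$.*

**Proof.** Write

$$\dot\xi=(\beta w)^pX,\qquad \dot y=\varepsilon w^pY,\qquad \dot z=z^pZ/M,\qquad U=\max\{|X|,|Y|,|Z|\}.$$

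By (7) and $z\le\beta^2w$, each of $\dot y,\dot z,\dot w$ is $O(\beta^3U(\beta w)^p)$. At $x$ we have

$$\ell_1=t(\beta w+z),\qquad \ell_3=-(1-t)(\beta w+z),$$

while $\ell_2,\ell_4,\ell_5=\Theta(w)$ and $\ell_9,\ell_{10}\ge1$. The second formula in (9) gives

$$\begin{aligned}
\lambda_1^+&=1-\sigma_1t^{-p}X+O(\beta U), &\lambda_3^+&=-1+O(U),\\
\lambda_6^+&=1+\varepsilon\sigma_6(w/y)^pY, &\lambda_7^+&=1-\varepsilon\sigma_7(w/(2-y))^pY,\\
\lambda_8^+&=1+\sigma_8Z/M, &\lambda_9^+&=1+O(\beta U/M),
\end{aligned}$$

and $\lambda_i^+=1+O(\beta U)$ for $i=2,4,5,10$.

The $\xi$ and $z$ components of the first formula in (9), divided by $h$, are

$$-\lambda_1^++\lambda_2^++\beta(\lambda_4^+-\lambda_3^+)+\kappa\lambda_5^++\omega_{10}(c_\xi/h)\lambda_{10}^+=0, \tag{11}$$

$$\lambda_1^++\lambda_2^++M\lambda_8^+-(M+2+\kappa/2)\lambda_9^++\omega_{10}(c_z/h)\lambda_{10}^+=0. \tag{12}$$

The $y$ component gives $\lambda_6^+-(1-\varepsilon)\lambda_7^+=O(h(1+U))$. Substitute the multipliers into these three equations, and divide the last by $\varepsilon$. Using (7), we find that each of

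$$\sigma_1t^{-p}X+\kappa,\qquad -\sigma_1t^{-p}X+\sigma_8Z-\kappa/2,\qquad 1+\eta\bar\sigma Y$$

is $O(\beta(1+U))$. Hence $U=O(1+\beta U)$, and so $U=O(1)$. It follows that

$$X=-\frac{\kappa t^p}{\sigma_1}+O(\beta),\qquad Y=-\frac1{\eta\bar\sigma}+O(\beta),\qquad Z=-\frac{\kappa}{2\sigma_8}+O(\beta).$$

These give (10) and the stated multipliers. □

The outcome of the line search depends on the single number $q=t^p\bar\sigma/\sigma_{\rm near}$. We shall require

$$\tfrac34\kappa Q\le q\le Q. \tag{13}$$

Taking $\kappa$ small makes the ratio of the endpoints as large as we wish. This is what allows the scaling to vary.

**Lemma 2.** *In addition to the assumptions of Lemma 1, suppose that (13) holds and that $\hat\tau\in[1/C,1-1/C]$. Then $\xi^+$ and $\xi$ have opposite signs, and*

$$t^+=1-\hat\tau+O(\beta),\qquad y^+=y\bigl(1-\Theta(\varepsilon\beta^{-p})\bigr),\qquad 0<z^+\le\beta^2w^+.$$

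**Proof.** Put $\bar\alpha=w/|\dot\xi|$. By (10),

$$\frac{\bar\alpha|\dot y|}{y}=\Theta(\varepsilon\beta^{-p})=O(\beta^{p+2}),\qquad \frac{\bar\alpha|\dot z|}{z}=\Theta\bigl(\beta^{2-p}(z/w)^{p-1}\bigr)=O(\beta^p). \tag{14}$$

For $0\le\alpha\le3\bar\alpha$, the functions $\ell_6,\dots,\ell_{10}$ therefore remain positive, and $\ell_1$ increases. The breakpoints of the other four rows are

$$\alpha_3=O(\beta)\bar\alpha,\qquad \alpha_5=(1\pm\tfrac12+O(\beta))\bar\alpha,\qquad \alpha_4,\alpha_2=(2+O(\beta))\bar\alpha.$$

Since $\ell_2-\ell_4=\beta w+z$ is positive on this segment, $\alpha_4<\alpha_2$.

The quantities $\dot y,\dot z,\dot w$ are $O(\beta|\dot\xi|)$. Thus the slope of $\psi$ on $(\alpha_4,\alpha_2)$ is

$$\begin{aligned}
&h(\dot\ell_1+\dot\ell_2)+h\beta(\dot\ell_3-\dot\ell_4)-h\kappa\dot\ell_5+\varepsilon\dot y-h(2+\kappa/2)\dot z+\omega_{10}\dot\ell_{10}\\
&\qquad=h|\dot\xi|\,(\kappa-\Pi+O(\beta)),
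\end{aligned}$$

where $\Pi=\varepsilon|\dot y|/(h|\dot\xi|)$. At $\alpha_2$ the slope increases by $2h|\dot\ell_2|$, and becomes $h|\dot\xi|(2+\kappa-\Pi+O(\beta))$.

By (6) and (10),

$$\Pi=\frac{3\kappa Q}{2\eta q}+O(\beta).$$

Condition (13) and $1\le\eta\le4/3$ place the leading term in $[9\kappa/8,2]$. The slope is therefore negative just before $\alpha_2$ and positive just after it. By convexity, $\alpha_*=\alpha_2$ and $\alpha_\sharp=\alpha_4$.

At the new point $\xi^+<0$, and (3) gives

$$\frac{t^+}{1-t^+}=\frac{\ell_2(x^+)}{|\ell_4(x^+)|}=\frac{(1-\hat\tau)|\dot\ell_2|}{\hat\tau|\dot\ell_4|}=\frac{1-\hat\tau}{\hat\tau}(1+O(\beta)).$$

This proves the formula for $t^+$. The step length is $(2+O(\beta))\bar\alpha$, so (14) gives the formula for $y^+$ and shows that $0<z^+<z$.

Finally, the relative decrease of $w$ is $O(\beta^{p+2})$. If $z/w\ge\beta^2/2$, the relative decrease of $z$ is $\Theta(\beta^p)$, so $z^+/w^+\le z/w$. Otherwise $z^+/w^+\le2z/w<\beta^2$. □

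We now choose the constants so that these lemmas apply at every iteration.

**Lemma 3.** *Consider either the class $\mathcal M(p,K)$ with $p\ge1$, or Algorithm 2 with any $\tau,\gamma\in(0,1)$. The constants $C,\kappa,Q,t^0$ can be chosen, depending only on $(p,K)$ or $(\tau,\gamma)$, so that the following holds for every problem of Section 2. For all starts in a neighbourhood of the standard start, the assumptions of Lemma 2 hold at each iteration for as long as $y^k\in I$.*

For Algorithm 2, the neighbourhood is one of the pair $(x^0,\lambda^0)$.

**Proof.** For $\mathcal M(p,K)$, take

$$C=(2K)^{\lceil p\rceil+4},\qquad \kappa=1/C,\qquad t^0=\tfrac12.$$

Choose $Q\in[K^2,2K^2]$ with $Q\beta^p$ rational, taking $Q=K^2$ when $p=1$. If $t\in[1/(2K),1-1/(2K)]$, then

$$(2K)^{-p}K^{-2}\le q\le K^2,$$

which implies (13). By Lemma 2, $t^+$ lies in the same interval as $t$. The assertion follows by induction.

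For Algorithm 2, take $\kappa=1/10$ and an integer $C\ge22/(\tau(1-\tau)(1-\gamma))$. Choose a rational $Q$ with

$$1.05(1-\tau)\le Q\le1.1(1-\tau),$$

and put $t^0=Q/2$. We show by induction that $x^k$ is trapped, that (13) holds, and that

$$\theta^k\ge(1-\tau)/11. \tag{15}$$

By (4) and (5), inequality (15) supplies the required bounds on $\sigma_i^k$ and $\hat\tau^k$.

At the standard start, $r_{10}=B\ge1/\beta$ and all other residuals are $O(1)$. Thus $\lambda_{10}^0=\tau$, and the other multipliers are $O(\beta)$. Consequently $\nu^0>(1-\tau)/2$ and $\theta^0>(1-\tau)/3$. Also $\sigma_i^0=1+O(\beta)$ for $i\ne10$, so $q^0=Q/2+O(\beta)$. All the required inequalities are strict, so they hold near the standard start as well.

Assume the assertions at iteration $k$. By (4) and (15),

$$(1-\tau)/11\le1-\hat\tau^k\le1-\tau. \tag{16}$$

Lemma 2 then shows that $x^{k+1}$ is trapped if $y^{k+1}\in I$. By Lemma 1 and $1-\gamma\ge1/C$,

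$$\nu^{k+1}\ge\tfrac1{10}-O(\beta)\ge\gamma/10.$$

Hence $\theta^{k+1}\ge1/11$, which gives (15).

The near wall at $x^{k+1}$ was the far wall at $x^k$. This row and rows 6 and 7 have positive residuals at $x^{k+1}$, and their multipliers are $1+O(\beta)$ by Lemma 1. For all three rows, (4) gives $\sigma_i^{k+1}=\theta^{k+1}+O(\beta)$. Therefore

$$q^{k+1}=t^{k+1}+O(\beta)=1-\hat\tau^k+O(\beta).$$

By (16), this lies in $[0.0825(1-\tau),\,1.05(1-\tau)]$, which is contained in $[\frac34\kappa Q,Q]$. □

## 4. Iteration complexity

In this section $p=1$ and we use the strip. The choice of $y^0$ gives $F_y=0$, so $c_y=0$. With three variables, direct substitution gives

$$F_\xi=O(h^2),\qquad F_z=hM(1+O(\beta)),\qquad B=O(\beta^{-3}), \tag{17}$$

where the leading term of $F_z$ comes from row 9.

**Lemma 4.** *Both strip problems are nondegenerate.*

**Proof.** Rows 6 and 7 depend only on $y$, and no other row involves $y$. They vanish at different points. If $A\lambda=0$, then $\lambda_6=(1-\varepsilon)\lambda_7$, so at least one of these two multipliers has modulus different from one. The other multipliers satisfy (11) and (12), with $\omega_{10}=1$.

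In the planar problem, the other rows vanish at distinct values of $\xi$. If all their multipliers had modulus one, the left side of (11) would be an integer plus $\pm\kappa+O(\beta)$, which is not zero. This settles the planar case.

With three variables, consider the zero lines in the $(\xi,z)$ plane. Apart from that of row 10, they are

$$\xi=\pm(\tfrac12+z),\qquad \xi=\pm\tfrac12(1-\beta),\qquad \xi=\tfrac14,\qquad z=0,\qquad z=1/(hM).$$

The walls meet at $(0,-\frac12)$, which lies on no other listed line. A wall meets a line of constant $z$ only where $|\xi|\ge\frac12$. Hence no three of these lines are concurrent. Their intersection points have coordinates $O(1/(hM))$, and at those points $\ell_{10}=B+O(\beta^3)>0$. This proves the first condition of Definition 1.

For the second condition, we must show that at least two of the eight multipliers in (11) and (12) have modulus different from one. Suppose that all except possibly $\lambda_i$ have modulus one.

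If $i\ne10$, then $\lambda_i$ is absent from (11), from (12), from their sum or from their difference. Since $M$ is an integer, the left side of that equation is an integer, plus one of $\pm\kappa/2,\pm\kappa,\pm3\kappa/2$, plus $O(\beta)$. It cannot vanish, because $1/C\le\kappa\le1/2$.

If $i=10$, then (11) gives $|c_\xi\lambda_{10}|\ge h\kappa/2$, and (12) gives $|c_z\lambda_{10}|\le3hM$. Thus $|c_\xi/c_z|\ge\kappa/(6M)$. This contradicts (17), which gives $c_\xi/c_z=O(h/M)$. □

**Theorem 5.** *Fix either $K\ge2$ and the class $\mathcal M(1,K)$, or $\tau,\gamma\in(0,1)$ and Algorithm 2. There is a constant $\delta>0$ with the following property. For every $N\ge2$ there are two nondegenerate rational problems of length $O(\log N)$ on which, from the standard start, the iterates satisfy the following bounds for all $k\le N$.*

(a) *On the first problem, which has $n=2$ and $m=8$,*
$$\psi(x^k)-\psi^*>\tfrac12\bigl(\psi(x^0)-\psi^*\bigr).$$

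(b) *On the second problem, which has $n=3$ and $m=10$,*
$$\psi(x^k)\ge(1+\delta)\psi^*>0.$$

*In particular, Algorithms 1 and 2 can need $2^{\Omega(L)}$ iterations on nondegenerate problems of length $L$, even to reach a fixed relative accuracy.*

**Proof.** Use the two strip problems with the constants of Lemma 3. They are nondegenerate by Lemma 4. Their entries are obtained from $N$ and fixed rationals by a bounded number of arithmetic operations, so their length is $O(\log N)$.

By Lemmas 2 and 3 and (7), each iteration with $y^k\in I$ satisfies

$$(1-\beta/N)y^k\le y^{k+1}<y^k.$$

Since $y^0=1-O(\varepsilon)$, induction shows that $x^k$ is trapped and $y^k\ge3/4$ for all $k\le N$.

(a) In the planar problem, $\psi$ is the sum of a function of $\xi$ and a function of $y$. The first has Lipschitz constant $O(h)$ and is minimized at $\xi=1/4$. The second exceeds its minimum by $\varepsilon y$ for $0\le y\le2$. By (7),

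$$\psi(x^k)-\psi^*=\varepsilon\bigl(y^k+O(\beta^3)\bigr),$$

and (a) follows.

(b) Starting at any trapped point, increase $z$ to $1/(hM)$. Along this segment the slope of $\psi$ is at most

$$2h+hM-h(M+2+\kappa/2)+\beta h=-h(\kappa/2-\beta). \tag{18}$$

Therefore $\psi(x^k)-\psi^*\ge\kappa\beta^2/4$. On the other hand, (17) gives $\psi^*\le\psi(x^0)=O(\beta^{-3})$, and rows 6 and 7 show that $\psi^*>0$. Thus (b) holds with $\delta=\beta^6$, which does not depend on $N$. □

**Remarks.** (1) The problem in part (a) consists of two independent weighted median problems. In Algorithm 1 they interact only through the common step length.

(2) For $\mathcal M(1,K)$ the length is $O(\log K+\log N)$, with an absolute implied constant. The lower bound therefore remains exponential even if a method may use $K=2^{aL}$ on inputs of length $L$, for a sufficiently small absolute constant $a>0$.

## 5. Convergence on degenerate problems

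In the wedge, the walls close in as $y$ decreases, and the zigzag never ends.

**Theorem 6.** *Fix either $p\ge1$, $K\ge2$ and the class $\mathcal M(p,K)$, or $\tau,\gamma\in(0,1)$ and Algorithm 2. Each of the following holds for all starts in a neighbourhood of the standard start.*

(a) *There is a rational problem with $n=3$ on which $x^k$ converges to a point that is not optimal.*

(b) *For every $N\ge2$ there is a rational problem with $n=2$ and a unique solution $x^*$, on which $x^k\to x^*$ but*
$$\|x^{k+1}-x^*\|_\infty\ge(1-1/N)\|x^k-x^*\|_\infty>0\quad\text{for all }k.$$

*When $p=1$, and in particular for Algorithms 1 and 2, these problems have ten and eight rows respectively. On both problems, Algorithm 2 has $\|\lambda^k\|_\infty\ge1.05$ for all $k\ge1$.*

**Proof.** Use the wedge problems with the constants of Lemma 3. By Lemma 2, $y^k\in I$ implies $y^{k+1}\in I$. Every iterate is therefore trapped, and

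$$y^{k+1}=y^k\bigl(1-\Theta(\varepsilon\beta^{-p})\bigr) \tag{19}$$

uniformly in $k$. Thus $y^k\to0$. Since $0\le z^k\le\beta^2y^k$ and $|\xi^k|\le y^k+z^k$, we have $x^k\to0$.

(a) Along the positive $z$ axis, rows 3–7 are constant. The directional derivative of $\psi$ at the origin is bounded above by (18), and is negative. Hence the origin is not optimal.

(b) In the planar problem,

$$|\ell_1|+|\ell_2|=2\|x\|_\infty,\qquad |y|+(1-\varepsilon)|2-y|\ge2(1-\varepsilon).$$

Rows 3–5 vanish at the origin, and the term from row 10 differs from its value there by at most $\beta h\|x\|_\infty$. Hence $\psi(x)\ge\psi(0)+h\|x\|_\infty$, so $x^*=0$ is the unique solution. At a trapped point $\|x\|_\infty=y$. The stated rate now follows from (7) and (19).

The bound on $\lambda^k$ follows from Lemma 1 with $\kappa=1/10$. □

In part (b), Algorithm 2 thus converges to the solution without ever satisfying the stopping test of [3, Section 7], which requires nearly feasible multipliers.

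## 6. Other scalings

Theorem 6 covers Dikin's scaling, but its problems are degenerate. For exponents other than $p=1$, failure does not require degeneracy.

**Theorem 7.** *For every real $p\ne1$ there are a nondegenerate problem and a ray of starting points with the following property. The method (2), (3), with $\sigma_i=1$ and any fixed $\hat\tau=\tau\in(0,1)$, converges to a point $\bar x$ with $\psi(\bar x)\ge2\psi^*>0$.*

**Proof.** Put $s_1=-2$ and $v(s)=(1-s)^{1/(1-p)}$. We first find distinct $s_2,\dots,s_n\in(0,1)$ such that

$$\sum_{i=1}^n s_iv(s_i)=0. \tag{20}$$

Choose enough distinct numbers in $[\frac14,\frac12]$ to make the left side positive. Multiply them by a common factor, which decreases from one to zero. At zero the sum is $-2v(-2)<0$, so some intermediate factor gives (20).

Consider the $n+1$ residuals

$$r_0=1-\sum_{i=1}^ns_ix_i,\qquad r_i=x_i\quad(1\le i\le n).$$

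Any $n$ of their gradients are independent, and the residuals have no common zero. The null space of $A$ is spanned by $(1,s_1,\dots,s_n)$, whose components have distinct moduli. The problem is therefore nondegenerate.

Let $v_i=v(s_i)$ and $x=\rho v$ with $\rho>0$. Then $r_0=1$ by (20). For $\dot x=-\rho^pv$ we have $\dot r_0=0$, and the multipliers in (2) are

$$\lambda_0^+=1,\qquad \lambda_i^+=1-v_i^{1-p}=s_i.$$

They satisfy $A\lambda^+=0$, so $\dot x$ is the search direction.

On the search line, $\psi(\mu v)=1+|\mu|\,\|v\|_1$. Its only breakpoint is at the origin, so $\alpha_\sharp=0$ and $x^+=(1-\tau)x$. Hence $x^k\to0$, where $\psi=1$. But $\psi(-\frac12,0,\dots,0)=\frac12$, and $\psi^*>0$ because the residuals have no common zero. □

**Remark.** For Dikin's scaling one can take

$$\psi(x)=|x_1|+|x_2|+|1+2x_1-\tfrac25x_2|,\qquad x^0=(1,5).$$

Coleman and Li [3, Theorems 14 and 16] prove that Algorithm 1 converges to the solution of every nondegenerate problem from every point with no zero residual. By Theorem 7, the square root is the only power scaling with that property.

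## 7. Conclusions

With the line search (3) and a fixed step fraction, no power scaling converges globally on all linear ℓ₁ problems. The square root is the only one that does so on nondegenerate problems, and there it can take exponentially many iterations. Neither the Newton correction of Algorithm 2 nor any bounded correction removes the exponential delay or the failure under degeneracy. A method with polynomial complexity must therefore depart from the square-root scaling by an unbounded factor, let its step fractions approach 0 or 1, or change the direction or the line search.

These are worst-case results in exact arithmetic. They do not contradict the theorems or the experiments of [3]. The nondegenerate problems of Theorem 5 are close to degenerate ones, and the starting points of Theorem 7 lie on a single ray. We have not explained the small iteration counts observed on random problems.

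## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics* 11 (1959) 1–16.

[2] A.Y. Aravkin, J.V. Burke and D. He, "IRLS for sparse recovery revisited: Examples of failure and a remedy," arXiv:1910.07095 (2019).

[3] T.F. Coleman and Y. Li, "A globally and quadratically convergent affine scaling method for linear ℓ₁ problems," *Mathematical Programming* 56 (1992) 189–222.

[4] I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Doklady Akademii Nauk SSSR* 174 (1967) 747–748.

[5] Y. Li, "A globally convergent method for ℓₚ problems," *SIAM Journal on Optimization* 3 (1993) 609–629.

[6] W.F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization* 7 (1997) 34–46.

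[7] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research* 14 (1989) 97–146.

[8] D. Straszak and N.K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712 (2016).

[9] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[10] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study* 3 (1975) 145–173.

[11] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* 59 (1993) 151–162.
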